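# A P-Matrix Theorem and Iterative Algorithms for One-Dimensional Obstacle Problems of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the complementarity problem

$$u\ge\psi,\qquad Tu+A(u)\ge f,\qquad \langle Tu+A(u)-f,\;u-\psi\rangle=0$$

on $[0,1]$, where $T$ is a linear differential operator with smooth coefficients, of odd or even order $n=k+l$, and $A$ is pointwise monotone. The function $u$ vanishes to order $k\ge1$ at $0$ and to order $l\ge1$ at $1$, and $\psi$ is negative at both ends. We prove that the problem is uniquely solvable, with Lipschitz dependence on $f$ uniformly in $\psi$, if and only if $|k-l|\le1$ and, for some $\varepsilon>0$, the operator $T-\varepsilon$ has a Green's function with nonnegative principal minors. If $|k-l|\ge2$, then for every $T$ uniqueness fails with $A=0$ and suitable $C^\infty$ data. Whenever the criterion holds, an iterative algorithm with strongly monotone subproblems converges linearly, at a rate independent of the mesh.

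## 1. Introduction

Complementarity theory in finite dimensions has an exact criterion for unique solvability. By the theorem of Samelson, Thrall and Wesler [19], a linear complementarity problem has one solution for every right-hand side precisely when its matrix is a P-matrix, that is, has positive principal minors; see also [5]. For differential operators one usually relies on sufficient conditions, namely coercivity, as in Lions and Stampacchia [13], or the maximum principle for operators of second order.

Noor and Al-Shemas [18] motivated their general quasi complementarity problem by obstacle problems of odd order, to which neither condition applies directly. They proposed to gain coercivity by pairing $Tu$ with $g(v)=v'$. This pairing leads to a different problem, as Example 2.1 shows. Associated third order boundary value problems have since been studied numerically, see [17], but we know of no existence and uniqueness theory for the complementarity problem itself.

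In this paper, we determine which of these problems are well posed, for all orders $n\ge2$. With $k$ and $l$ zeros prescribed at the two ends, and obstacles negative there, the criterion has two parts (Theorem 3.2). One is a P-matrix condition on the Green's function of $T-\varepsilon$. The other is $|k-l|\le1$, and no single finite mesh reveals it: without it there are smooth data with two solutions, even for operators whose restrictions to finite meshes are all uniquely solvable.

For a disconjugate operator $L$ with the natural sign and $|k-l|\le1$, the problem for $L-\lambda$ is well posed exactly when $\lambda$ lies below the first eigenvalue (Theorem 3.3). This includes operators that no weight makes monotone. Theorem 3.4 treats the linear problem under arbitrary separated boundary conditions, with the same sign and with obstacles acting away from the ends.

We use several ideas of others. The weight in Lemma 2.1 is the multiplier of Kato [11] for the Korteweg–de Vries equation. Inequality (3.3) is a continuous counterpart of the P-matrix constant of Mathias and Pang [15]. Theorem 3.1 adapts the null splines of Schoenberg [21], and resembles the nonuniqueness caused by accumulating impacts in initial value problems [20]. The sign of the Green's function of $L-\lambda$ is studied by Cabada and Saavedra [3], whereas we need all its principal minors. The eigenvalue comparison that we use for them has a matrix counterpart due to Friedland [9].

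Section 2 contains the formulation and basic lemmas. Existence and uniqueness are treated in Section 3. The algorithms are given in Section 4 and analyzed in Section 5.

## 2. Formulation and Basic Results

Let $k,l\ge1$, $n=k+l$ and $m=\lfloor n/2\rfloor$. We consider the real operator

$$Tu=\sigma u^{(n)}+\sum_{j<n}a_ju^{(j)},\qquad \sigma=\pm1,\quad a_j\in C^\infty[0,1].\tag{2.1}$$

Unless otherwise stated, the boundary conditions are

$$u(0)=\dots=u^{(k-1)}(0)=0,\qquad u(1)=\dots=u^{(l-1)}(1)=0.\tag{2.2}$$

More generally, *separated conditions* consist of $k$ independent homogeneous linear conditions on $u(0),\dots,u^{(n-1)}(0)$ and $l$ such conditions at $1$. We call the conditions *balanced* if $|k-l|\le1$.

Let $\mathcal M$ be the space of finite signed measures on $(0,1)$, with the total variation norm. We regard integrable functions as measures and write $\langle\nu,v\rangle=\int v\,d\nu$. Let $\mathcal D$ consist of the functions $u\in C^{n-2}[0,1]$ with $u^{(n)}\in\mathcal M$ that satisfy the boundary conditions. The norm of $H^m(0,1)$ is $\|\cdot\|_m$. Under (2.2), we have $\|v\|_\infty\le\|v\|_m$ on $\mathcal D$.

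If $T$ is injective on $\mathcal D$, then $T:\mathcal D\to\mathcal M$ is bijective. Its inverse is bounded into $W^{n-1,\infty}$ and is given by a Green's function $G$, continuous on $[0,1]^2$. For a finite set $X\subset(0,1)$, put $G[X]=(G(x,y))_{x,y\in X}$. We call $G$ a *$P_0$-kernel* if $\det G[X]\ge0$ for all $X$.

An *obstacle* is an upper semicontinuous function $\psi:[0,1]\to[-\infty,\infty)$. It is *admissible* if $\psi(0),\psi(1)<0$, and *interior* if $\psi=-\infty$ near both ends. A mapping $A:C[0,1]\to\mathcal M$ is *pointwise monotone* if it is continuous, bounded on bounded sets, and the measure $(u-v)(A(u)-A(v))$ is nonnegative for all $u,v$. An example is $A(u)=a(x,u(x))$, with $a$ continuous and nondecreasing in $u$.

Given such a mapping $A$, an obstacle $\psi$ and $f\in\mathcal M$, the problem is to find $u\in\mathcal D$ such that

$$u\ge\psi,\qquad \mu:=Tu+A(u)-f\ge0,\qquad \mu(\{u>\psi\})=0.\tag{2.3}$$

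We call it *linear* if $A=0$. If $u_1,u_2$ solve (2.3) with the same $A$ and with data $(f_i,\psi_i)$, then $v=u_1-u_2$ satisfies

$$v\,Tv\le v(f_1-f_2)+(\psi_1-u_2)\mu_1+(\psi_2-u_1)\mu_2.\tag{2.4}$$

The last two terms are nonpositive when $\psi_1=\psi_2$.

**Definition 2.1.** The operator $T$ is *well posed* if the linear problem has exactly one solution for each continuous $f$ and each continuous admissible $\psi$, and solutions with the same obstacle satisfy $\|u_1-u_2\|_\infty\le C\|f_1-f_2\|_\infty$, with $C$ independent of the data.

**Example 2.1.** The operator considered in [18] is $Tu=-u'''$, with $u(0)=u'(0)=u'(1)=0$. Take $A=0$, $f=0$ and $\psi=x^2-\frac12$. If $u$ solves (2.3), then $u'$ is concave, so $u(x)\ge xu'(x)/2$. At a contact point in $(0,1)$ this reads $x^2-\frac12\ge x^2$. Hence $\mu=0$ and $u=0$, which violates $u\ge\psi$. Thus there is no solution.

On the other hand, $\langle Tu,v'\rangle=\int u''v''$ is coercive, so its variational inequality over $\{v\ge\psi\}$ is solvable. The two problems are therefore not equivalent. We return to this operator in Remark 3.3.

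**Lemma 2.1.** *Let the conditions (2.2) be balanced and $\sigma=(-1)^l$. There are a smooth function $0<w\le1$ on $[0,1]$ and constants $\alpha,\omega_0>0$ such that*

$$\langle(T+\omega)v,wv\rangle\ge\alpha\|v\|_m^2\qquad(v\in\mathcal D,\ \omega\ge\omega_0).\tag{2.5}$$

*There are also distinct points $p_1,\dots,p_N\in(0,1)$ and $\beta>0$ such that*

$$\langle Tv,wv\rangle+\beta\sum_iw(p_i)v(p_i)^2\ge\tfrac\alpha2\|v\|_m^2\qquad(v\in\mathcal D).\tag{2.6}$$

**Proof.** Write $\mathcal E$ for any term bounded by $C\|v\|_m\|v\|_{m-1}$. Since $v$ vanishes to order $m$ at both ends, integration by parts shows that the terms of $T$ of order less than $2m$ contribute only $\mathcal E$. If $n=2m$, take $w=1$. Then $\langle Tv,v\rangle=\int(v^{(m)})^2+\mathcal E$.

Let $n=2m+1$. The reflection $x\mapsto1-x$ preserves the hypotheses, so assume $k=m+1$ and $l=m$. Write $(wv)^{(m)}=wv^{(m)}+r$, where $r=mw'v^{(m-1)}+\cdots$ vanishes at both ends. Since $v^{(m)}(0)=0$,

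$$\langle\sigma v^{(n)},wv\rangle=\int(wv^{(m)}+r)v^{(m+1)}=\tfrac12w(1)v^{(m)}(1)^2-\tfrac n2\int w'(v^{(m)})^2+\mathcal E.$$

The term of order $2m$ contributes $(-1)^m\int wa_{2m}(v^{(m)})^2+\mathcal E$. Take $w=e^{-bx}$ with $nb/2>\|a_{2m}\|_\infty$.

In both cases, (2.5) follows from Poincaré's inequality and the estimate $\|v\|_{m-1}\le\eta\|v\|_m+C_\eta\|v\|_{L^2}$. If every point is within $\eta$ of some $p_i$, then $\|v\|_\infty^2\le2\sum v(p_i)^2+2\eta\|v\|_m^2$. Taking $\eta$ small gives (2.6). ∎

For a continuous kernel $K$ and $c\in\mathcal M$, let $Kc$ be the operator $u\mapsto\int K(\cdot,y)u(y)\,dc(y)$ on $C[0,1]$. Put

$$d(K,c)=1+\sum_{p\ge1}\frac1{p!}\int\det\big(K(x_i,x_j)\big)\,dc(x_1)\cdots dc(x_p),\qquad \Phi(t)=\sum_{p\ge0}\frac{(p+1)^{(p+1)/2}}{p!}t^p.$$

The function $\Phi$ is entire. The following classical statement combines Fredholm's resolvent formula and multiplication theorem with Hadamard's inequality.

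**Lemma 2.2** [8]. *If $|K|\le H$, then $|d(K,c)|\le\Phi(H\|c\|)$. If also $d(K,c)\ne0$, then $I+Kc$ is invertible, and $K_c=(I+Kc)^{-1}K$ is a continuous kernel satisfying*

$$|K_c|\le\frac{H\,\Phi(H\|c\|)}{|d(K,c)|},\qquad d(K,c+c')=d(K,c)\,d(K_c,c')\quad(c'\in\mathcal M).$$

If $K$ is the Green's function of $S$, then $K_c$ is that of $u\mapsto Su+cu$.

**Lemma 2.3.** *Under any separated conditions, suppose that $0\ne v\in\mathcal D$, that $\nu=Tv$ has compact support in $(0,1)$, and that $v\nu\le0$. Then there are $f\in C_c^\infty(0,1)$ and $u_1,u_2\in\mathcal D$, with $u_1-u_2=v$, that solve the linear problem for every obstacle $\psi\le\min(u_1,u_2)$ with equality $|\nu|$-almost everywhere. The obstacle can be chosen continuous and admissible, or it can be chosen interior.*

**Proof.** Let $U$ be any solution of $TU=\nu^-$ on $(0,1)$. Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ near $\operatorname{supp}\nu$. Put $u_2=\chi U$, $u_1=u_2+v$ and $f=Tu_2-\nu^-$. Then $f\in C_c^\infty$, and the reactions are $\mu_1=\nu^+$ and $\mu_2=\nu^-$. Complementarity holds because $v\le0$ $\nu^+$-almost everywhere and $v\ge0$ $\nu^-$-almost everywhere.

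For the last assertion, take $\psi=\min(u_1,u_2)-C(1-\chi)$ with $C$ large, or replace this function by $-\infty$ outside $\operatorname{supp}\chi$. ∎

## 3. Existence and Uniqueness

We first show that balance cannot be dispensed with.

**Theorem 3.1.** *Let $T$ be any operator (2.1), with any separated conditions for which $|k-l|\ge2$. Then there are $f,\psi\in C^\infty[0,1]$, with $\psi$ admissible, for which the linear problem has two distinct solutions. Uniqueness also fails for an interior obstacle.*

**Proof.** We have $n\ge4$, and by reflection we may assume $k<m$. Put $x_j=\frac12-\frac1j$ and $h_j=x_{j+1}-x_j$ for $j\ge2$. For a constant $\gamma>0$, consider on $[0,\frac12)$ the equation

$$Tv=-\gamma\sum_{j\ge3}h_j^{1-n}v(x_j)\delta_{x_j}.\tag{3.1}$$

The vectors $s_j=(h_j^iv^{(i)}(x_j-))_{i=0}^{n-1}$ satisfy $s_{j+1}=B_js_j$ with invertible $B_j$. When $[x_j,x_{j+1}]$ is rescaled to unit length, the lower order coefficients tend to zero. Also $h_{j+1}/h_j\to1$. Hence

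$$B_j\to B=e^Z(I-\sigma\gamma\,e_{n-1}e_0^\top),$$

where $Z$ has ones on the superdiagonal and zeros elsewhere. Since $e_0^\top e^{jZ}e_{n-1}=j^{n-1}/(n-1)!$, for $|z|>1$ we obtain

$$\det(zI-B)=(z-1)^n\Big(1+\frac{\sigma\gamma}{(n-1)!}\sum_{j\ge1}j^{n-1}z^{-j}\Big)=(z-1)^n+\frac{\sigma\gamma}{(n-1)!}\,z\,\Pi(z).$$

Here $\Pi$ is the Euler–Frobenius polynomial of degree $n-2$. Its zeros are simple and negative, and their set is invariant under $z\mapsto1/z$ [21]. Thus $z\Pi(z)$ has $m$ zeros in $(-1,0]$.

As $\gamma\to\infty$, one eigenvalue of $B$ tends to infinity and the others tend to the zeros of $z\Pi(z)$. Fix $\gamma$ so large that the eigenvalues are real with distinct moduli, at least $m$ of them less than $1$ in modulus. Every eigenvector $s$ has $e_0^\top s\ne0$. Otherwise $s$ would be an eigenvector of $e^Z$, and hence a nonzero multiple of $e_0$.

By the Poincaré–Perron theorem for systems [4, 14], the recurrence has a basis of solutions indexed by the eigenvalues $z$ of $B$. For the solution belonging to $z$, we have $|s_{j+1}|/|s_j|\to|z|$, and the line through $s_j$ tends to the eigenline of $z$. Consequently (3.1) has an $m$-dimensional space of solutions for which $s_j$ decays exponentially. Since $m>k$, a nonzero member $v$ satisfies the conditions at $0$. Its dominant basis component shows that

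$$|v(x_j)|\ge c_0|s_j|>0\quad\text{for large }j,\tag{3.2}$$

with some $c_0>0$.

Extend $v$ by zero to $[\frac12,1]$. There is $\theta<1$ such that $h_j^{1-n}|s_j|=O(\theta^j)$. It follows that $v\in\mathcal D$, that $\nu=Tv$ is given by (3.1) on $(0,1)$, and that $v\nu\le0$. Lemma 2.3 now gives nonuniqueness. It remains to make the obstacle smooth.

In the proof of that lemma, choose $U=0$ on $[\frac12,1]$. Then $u_1,u_2$ vanish there, and they are $O(\theta^j)$ in $C^2[x_{j-1},x_{j+1}]$. Put $\psi_*=\min(u_1,u_2)$. If $j\ge3$ and $v(x_j)\ne0$, then $\psi_*$ is $C^2$ near $x_j$. Hence some quadratic polynomial $Q_j$ lies below $\psi_*$ on $[x_{j-1},x_{j+1}]$ and touches it at $x_j$.

For large $j$, the coefficients of $Q_j$ can be taken to be $O(\theta^j)$. Indeed, suppose $v(x_j)<0$, the other case being symmetric. With $t=x-x_j$, (3.2) gives

$$v(x)\le\Big(\frac{v'(x_j)^2}{4|v(x_j)|}+C\theta^j\Big)t^2\le C'\theta^jt^2.$$

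Therefore $\psi_*=u_1-v^+\ge u_1(x_j)+u_1'(x_j)t-C''\theta^jt^2$.

For the finitely many remaining indices $j\ge2$, let $Q_j$ be a negative constant below $\psi_*$. Take a smooth partition of unity $\chi_j$ on $[0,\frac12)$, with $\chi_j(x_j)=1$, with support between the neighbouring nodes, and with each derivative polynomially bounded in $j$. Put $\psi=\sum\chi_jQ_j$ on $[0,\frac12)$, $\psi(\frac12)=0$, and $\psi=-e^{-1/(x-1/2)}$ on $(\frac12,1]$. All derivatives of $\psi$ tend to zero at $\frac12$. Thus $\psi$ is smooth and admissible, and $\psi\le\psi_*$ with equality at every atom of $\nu$. ∎

The next lemma is the main step toward the converse. It uses the signs of the minors to remove the large shift $\omega$ from an estimate such as (2.5).

**Lemma 3.1.** *Under any separated conditions, let $T-\varepsilon$ have a Green's function $G$ that is a $P_0$-kernel, where $\varepsilon>0$. Let $J\subset(0,1)$ be an interval. Suppose that there are $\omega,\alpha,H>0$ and a continuous function $0<w\le1$ such that*

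1. *$\langle(T+\omega)e,we\rangle\ge\alpha\|e\|_\infty^2$ whenever $e\in\mathcal D$ and $(T+\omega)e$ is concentrated on $J$;*
2. *the Green's function of $T+\omega+c$ is bounded by $H$ for every finite measure $c\ge0$ on $J$.*

*Then there is $C$ such that $\|v\|_\infty^2\le C\int(v\,Tv)^+$ whenever $v\in\mathcal D$ and $Tv$ is concentrated on $J$.*

**Proof.** Fix $c\ge0$ on $J$. The function $\Delta(s)=d(G,c+s\,dx)$ is entire, has nonnegative Taylor coefficients, and satisfies $\Delta(0)\ge1$. In particular, $T+c$ and $T+\omega+c$ are invertible. With $s_1=\varepsilon+\omega$, the Cauchy–Schwarz inequality gives

$$\Delta(s_1)^2\le\Delta(\varepsilon)\,\Delta(s_1^2/\varepsilon).$$

Let $R$ be the Green's function of $T+\omega+c$. By Lemma 2.2, $d(R,t\,dx)=\Delta(s_1+t)/\Delta(s_1)$. Hence

$$d(R,-\omega\,dx)\ge\frac1{d(R,(\omega s_1/\varepsilon)\,dx)}\ge\frac1{\Phi(H\omega s_1/\varepsilon)}.$$

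By Lemma 2.2 again, the Green's function of $T+c$ is bounded by

$$C_1=H\,\Phi(H\omega)\,\Phi(H\omega s_1/\varepsilon),$$

which does not depend on $c$.

Now let $\nu=Tv$ be concentrated on $J$, and write $\nu=\varsigma|\nu|$ with $|\varsigma|=1$. For $\eta>0$ put

$$b=\max(|v|,\eta),\qquad c=|\nu|/b,\qquad q=v+\varsigma b.$$

Then $(T+c)v=qc$. Let $e\in\mathcal D$ solve $(T+\omega+c)e=qc$. Since $(T+c)(v-e)=\omega e$, we have $\|v\|_\infty\le(1+\omega C_1)\|e\|_\infty$. By the first hypothesis,

$$\alpha\|e\|_\infty^2\le\int we(q-e)\,dc\le\tfrac14\int q^2\,dc.$$

On $\{|v|\ge\eta\}$ the measure $\frac14q^2c$ equals $(v\nu)^+$. Elsewhere it is at most $\eta|\nu|$. Letting $\eta\to0$ gives the result with $C=(1+\omega C_1)^2/\alpha$. ∎

**Lemma 3.2.** *Under (2.2), suppose that*

$$\|v\|_m^2\le C_0\int(v\,Tv)^+\qquad\text{for all }v\in\mathcal D.\tag{3.3}$$

*Then (2.3) has exactly one solution for every pointwise monotone $A$, every $f\in\mathcal M$ and every admissible $\psi$. For fixed $A$ and $\psi$,*

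$$\|u_1-u_2\|_m\le C_0\|f_1-f_2\|.\tag{3.4}$$

*For fixed $A$, $f$ and admissible $\psi_0$, the norms $\|\mu\|$ and $\|u\|_{W^{n-1,\infty}}$ are bounded uniformly over obstacles $\psi\le\psi_0$.*

**Proof.** Uniqueness and (3.4) follow from (2.4) and (3.3). Also $T$ is injective, so it has a Green's function $G$.

Let $\psi\le\psi_0$, and choose $\phi\in C_c^\infty(0,1)$ with $\phi\ge\psi_0$. Choose at most countably many $x_i\in(0,1)$ so that the points $(x_i,\psi(x_i))$ are dense in the finite part of the graph over $(0,1)$. Put $\pi=\sum2^{-i}\delta_{x_i}$. For $j\ge1$ and $0\le t\le1$, consider in $C[0,1]$ the equation

$$v=t\,G\big(f-T\phi-A(\phi+v)+j(\psi-\phi-v)^+\pi\big).$$

The penalty term vanishes where $v\ge0$. Hence every solution satisfies $(vTv)^+\le|v|\,|f-T\phi-A(\phi)|$, and so $\|v\|_m\le C_0\|f-T\phi-A(\phi)\|$. Since $G:\mathcal M\to C[0,1]$ is compact, Schaefer's theorem gives a solution for $t=1$.

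We obtain a sequence $u_j=\phi+v_j$, bounded in $H^m$, with

$$Tu_j+A(u_j)=f+\mu_j,\qquad \mu_j=j(\psi-u_j)^+\pi.$$

The $u_j$ are equicontinuous and vanish at the ends, where $\psi_0<0$. Thus all $\mu_j$ are supported in one compact interval of $(0,1)$. Testing the equation with a nonnegative cutoff equal to $1$ on that interval, and integrating by parts, bounds $\|\mu_j\|$. These bounds depend on $\psi$ only through $\psi_0$.

Along a subsequence, $u_j\to u$ uniformly and $\mu_j\to\mu\ge0$ weakly. Then $u=G(f-A(u)+\mu)\in\mathcal D$, with the stated bounds. The bound on $\|\mu_j\|$ gives $u(x_i)\ge\psi(x_i)$, hence $u\ge\psi$. On each compact subset of the open set $\{u>\psi\}$, the measures $\mu_j$ eventually vanish. Therefore $\mu(\{u>\psi\})=0$. ∎

We can now prove the main result.

**Theorem 3.2.** *For an operator (2.1) with the conditions (2.2), the following are equivalent.*

- *(a) $T$ is well posed.*
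- *(b) For some $\varepsilon>0$, the linear problem for $T-\varepsilon$ has at most one solution for each continuous $f$ and each continuous admissible $\psi$.*
- *(c) $|k-l|\le1$ and, for some $\varepsilon>0$, $T-\varepsilon$ has a Green's function that is a $P_0$-kernel.*
- *(d) Inequality (3.3) holds for some $C_0$.*

*In this case $\sigma=(-1)^l$, and all conclusions of Lemma 3.2 hold.*

**Proof.** (a)⇒(b). Two solutions $u_1,u_2$ for $T-\varepsilon$ are solutions for $T$ with right-hand sides $f+\varepsilon u_i$. Thus $\|u_1-u_2\|_\infty\le C\varepsilon\|u_1-u_2\|_\infty$, and it suffices to take $C\varepsilon<1$.

(b)⇒(c). Theorem 3.1, applied to $S=T-\varepsilon$, gives $|k-l|\le1$. By Lemma 2.3, $S$ is injective. Let $G$ be its Green's function. The same lemma, applied to $v=\sum z_iG(\cdot,x_i)$, shows that no $z\ne0$ satisfies $z_i(G[X]z)_i\le0$ for all $i$. This property characterizes P-matrices [5, Theorem 3.3.4].

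(c)⇒(d). Let $G$ be the Green's function of $S=T-\varepsilon$. Suppose first that $\sigma=-(-1)^l$. By (2.6) for $-S$, there is a finite set $P$ such that $\langle Sv,wv\rangle<0$ for every nonzero $v\in\mathcal D$ vanishing on $P$. A null vector of $G[P]$ would give such a $v$ with $\langle Sv,wv\rangle=0$, so $\det G[P]>0$.

For $y\in(0,1)\setminus P$, we can therefore choose $v=G(\cdot,y)-\sum z_iG(\cdot,p_i)$ vanishing on $P$. Then

$$0>\langle Sv,wv\rangle=w(y)v(y)=w(y)\frac{\det G[P\cup\{y\}]}{\det G[P]}\ge0,$$

a contradiction. Hence $\sigma=(-1)^l$, and (2.5) holds.

We apply Lemma 3.1 with $J=(0,1)$ and $\omega=\omega_0$. Its first hypothesis follows from (2.5). If $(T+\omega+c)v=\delta_y$ with $c\ge0$, then $\alpha\|v\|_\infty^2\le w(y)v(y)$, so the second holds with $H=1/\alpha$. Thus $\|v\|_\infty^2\le C\int(vTv)^+$ on $\mathcal D$. Substituting this in (2.5) gives (3.3).

(d)⇒(a). This is contained in Lemma 3.2. ∎

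For third order operators, the criterion reduces to a property of initial value problems.

**Corollary 3.1.** *Let $n=3$, $\sigma=-1$ and $(k,l)=(2,1)$ in (2.2). The following are equivalent.*

- *$T$ is well posed.*
- *The linear problem has at most one solution for all continuous $f$ and continuous admissible $\psi$.*
- *No nonzero solution of $Tu=0$ satisfies $u(y)=u'(y)=u(x)=0$ with $0\le y<x\le1$.*

**Proof.** Let $Y(\cdot,y)$ solve $Tu=0$ on $[y,1]$ with initial values $(0,0,1)$, and put $Y(x,y)=0$ for $x<y$. The operator $T$ is injective exactly when $Y(1,0)\ne0$, and then

$$G(x,y)=Y(x,0)Y(1,y)/Y(1,0)-Y(x,y).$$

Let $X=\{x_1<\dots<x_p\}$, $x_0=0$ and $x_{p+1}=1$. Taking a Schur complement in the triangular matrix $(Y(x_{i+1},x_j))_{i,j=0}^p$ gives

$$Y(1,0)\det G[X]=\prod_{i=0}^pY(x_{i+1},x_i).$$

As in the proof of (b)⇒(c), uniqueness implies that $T$ is injective and that these minors are positive. Hence $Y(x,y)\ne0$ for $y<x$, which is the third condition.

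Conversely, that condition makes the continuous function $Y(x,y)/(x-y)^2$ positive on the closed triangle $y\le x$. The same then holds for $T-\varepsilon$ with $\varepsilon$ small, and the product formula gives (c). ∎

**Corollary 3.2.** *Let $T$ be well posed, $A$ pointwise monotone and $f\in\mathcal M$. Let $M:C[0,1]\to C[0,1]$ be continuous, with $M(u)\le\psi_0$ for all $u$ and one admissible $\psi_0$. Then the quasi complementarity problem (2.3) with $\psi=M(u)$ has a solution.*

**Proof.** By (2.4), (3.3) and the uniform bound on $\|\mu\|$, solutions with continuous obstacles $\psi_1,\psi_2\le\psi_0$ satisfy $\|u_1-u_2\|_m^2\le C\|\psi_1-\psi_2\|_\infty$. Hence the map sending $u$ to the solution with obstacle $M(u)$ is continuous. Its range is relatively compact in $C[0,1]$, so Schauder's theorem applies. ∎

An operator $L$ of the form (2.1) is *disconjugate* if every nonzero solution of $Lu=0$ has fewer than $n$ zeros in $[0,1]$, counted with multiplicity. Examples are $\pm d^n/dx^n$ and, more generally, products of real first order operators. We use the oscillation theorem of Krein and Karlin, see [10]. If $L$ is disconjugate and $\sigma=(-1)^l$, then its Green's function for (2.2) satisfies $\det(G(x_i,y_j))\ge0$ for all increasing tuples. Moreover $G>0$ on $(0,1)^2$, and $\det G[X]>0$ for all $X$.

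By the Krein–Rutman theorem, the spectral radius $r(G)>0$ of $G$ on $L^2(0,1)$ is an eigenvalue. Thus $\lambda_1=1/r(G)$ is the first eigenvalue of $L$.

**Theorem 3.3.** *Let $L$ be disconjugate with $\sigma=(-1)^l$, under (2.2), and let $\lambda\in\mathbb R$. Then $L-\lambda$ is well posed if and only if $|k-l|\le1$ and $\lambda<\lambda_1$.*

**Proof.** If $\lambda\ge\lambda_1$, the first eigenfunction violates (3.3). By Theorem 3.2, it remains to show that the Green's function $G^t$ of $L-t$ has positive principal minors for $0<t<\lambda_1$.

For finite $X$, define the Schur complement

$$K^X(x,y)=G(x,y)-G(x,X)\,G[X]^{-1}G(X,y),$$

and let $s(x)=(-1)^{\#\{p\in X:\,p<x\}}$. Writing $K^X$ as a quotient of determinants shows that $s(x)s(y)K^X(x,y)\ge0$, and that $K^X(p,p)>0$ for $p\in(0,1)\setminus X$. In particular, $r(K^X)$ is an eigenvalue of $K^X$ if it is positive, and all iterated kernels of $K^X$ are nonnegative on the diagonal. So if $t>0$ and $t\,r(K^X)<1$, the Neumann series shows that

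$$v_{X,p}=(I-tK^X)^{-1}K^X(\cdot,p)\quad\text{satisfies}\quad v_{X,p}(p)\ge K^X(p,p)>0.\tag{3.5}$$

We claim that $r(K^X)\le r(G)$ for all $X$. Assume this for $X$, and let $X'=X\cup\{p\}$. If it fails for $X'$, then $v=tK^{X'}v$ for some $0<t<\lambda_1$ and some continuous $v\ne0$. Since

$$K^{X'}=K^X-K^X(\cdot,p)K^X(p,\cdot)/K^X(p,p),$$

we have $v(p)=0$, and $v$ is a multiple of $v_{X,p}$. This contradicts (3.5), and the claim follows by induction.

Now fix $0<t<\lambda_1$. The function $v=v_{X,p}$ satisfies $v=K^X(tv+\delta_p)$. Thus it belongs to $\mathcal D$ and vanishes on $X$, and $(L-t)v-\delta_p$ is supported on $X$. If $\det G^t[X]>0$, it follows that

$$\det G^t[X\cup\{p\}]=v(p)\det G^t[X]>0.$$

Induction on the size of $X$ completes the proof. ∎

**Remark 3.1.** For $L=-d^4/dx^4$ and $(k,l)=(1,3)$, every $G[X]$ is a P-matrix. Hence every linear problem with finitely many point obstacles is uniquely solvable, although uniqueness fails for a smooth obstacle.

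This operator also shows that weighted monotonicity cannot explain Theorem 3.3. With $D=d/dx$, the operators $L_R=-(D+R)D^4$, $(k,l)=(2,3)$, are well posed. We claim that for large $R$ no positive continuous weight $w_R$ on $(0,1)$ satisfies $\langle L_Rv,w_Rv\rangle\ge0$ for all $v\in\mathcal D$ with $L_Rv$ of compact support.

Let $G_R$ be the Green's function of $L_R/R$. Put $h=G(Re^{-R(\cdot-y)}1_{(y,1)})$. Let $z$ be $e^{-Rx}$ minus the cubic that makes it satisfy the $(1,3)$ conditions. Then $G_R(\cdot,y)=h-h'(0)z/z'(0)$, where $z$ and $h'(0)$ are bounded and $z'(0)=-R+O(1)$. Hence $G_R\to G>0$ uniformly on $[\frac14,\frac34]^2$.

Suppose that weights exist for a sequence $R\to\infty$, and normalize $w_R(\frac12)=1$. The symmetric part of $w_R(x)G_R(x,y)$ is positive semidefinite. Its minors of order two bound $w_R$ above and away from zero on $[\frac14,\frac34]$. A weak* limit $w$ then satisfies $\int wvv''''\le0$ for all $v\in C_c^\infty(\frac14,\frac34)$. Adding these inequalities for $v=\chi\cos\xi x$ and $v=\chi\sin\xi x$, with a fixed cutoff $\chi$, gives a contradiction as $\xi\to\infty$.

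**Remark 3.2.** Theorem 3.2 characterizes unique solvability together with Lipschitz dependence. Suppose that the conditions are balanced and the Green's function of $T$ has positive principal minors, but (c) fails. For $n\ge4$, we do not decide whether unique solvability alone can fail in this borderline case.

We now allow general boundary conditions. Example 2.1 shows that some restriction on the obstacle near the ends is then needed.

**Theorem 3.4.** *Let $S$ be an operator (2.1) with $\sigma=(-1)^l$ that has a Green's function $G$ under given separated conditions. Then the linear problem for $S+\varepsilon$ has exactly one solution for every $\varepsilon>0$, every $f\in\mathcal M$ and every interior obstacle if and only if $|k-l|\le1$ and $G$ is a $P_0$-kernel.*

**Proof.** For necessity, Theorem 3.1 gives balance. Lemma 2.3 shows, as before, that the Green's functions of $S+\varepsilon$ have positive principal minors. They converge to $G$ as $\varepsilon\to0$.

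For sufficiency, put $T=S+\varepsilon$. Subtracting $T^{-1}f$ from $u$ and $\psi$, we may assume $f=0$. Choose compact intervals $J,J'\subset(0,1)$ such that the closure of $\{\psi>-\infty\}$ lies in the interior of $J$, and $J$ lies in the interior of $J'$. We verify the hypotheses of Lemma 3.1 for $\omega=\rho^n$ with $\rho$ large.

By Birkhoff's theorem [2], [16, §4], the equation $(T+\omega)z=0$ has a fundamental system with

$$z_j^{(i)}(x)=(\rho\zeta_j)^ie^{\rho\zeta_jx}\big(b(x)+O(1/\rho)\big),\qquad 0\le i<n,$$

uniformly on $[0,1]$. Here $b>0$ is smooth and the $\zeta_j$ are the roots of $\sigma\zeta^n=-1$. Since $\sigma=(-1)^l$ and $|k-l|\le1$, exactly $l$ roots have positive real part and the other $k$ have negative real part. Multiply $z_j$ by $e^{-\rho\zeta_j}$ when $\operatorname{Re}\zeta_j>0$.

Arrange that the conditions at each end have distinct orders $r_i$, and divide each by $\rho^{r_i}$. Their matrix on the $z_j$ then tends to a block diagonal matrix whose two blocks are $(\zeta_j^{r_i})$, up to nonzero row factors. The roots in each block are consecutive on the unit circle. Thus each block is, up to row factors, a Vandermonde matrix in the distinct numbers $e^{2\pi\sqrt{-1}\,r_i/n}$, and is nonsingular.

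Let $v\in\mathcal D$, with $\nu=(T+\omega)v$ supported in $J'$. Let $\tilde v$ solve $(T+\omega)\tilde v=\nu$ under (2.2). Near the ends $\tilde v$ solves the homogeneous equation, so rescaling by $\rho$ gives $|\tilde v^{(i)}|\le C\rho^i\|\tilde v\|_\infty$ at $0$ and $1$, for $i<n$. It follows that $z=v-\tilde v$ is a combination of the $z_j$ with coefficients $O(\|\tilde v\|_\infty)$.

Hence $\|v\|_\infty\le C\|\tilde v\|_\infty$. Moreover, near $J'$ the function $z$ and its first $n$ derivatives are $O(e^{-\delta\rho})\|\tilde v\|_\infty$ for some $\delta>0$. Inserting a cutoff and integrating by parts in $\langle(T+\omega)\tilde v,wz\rangle$ gives $\langle\nu,wz\rangle=o(1)\|\tilde v\|_\infty^2$. By (2.5) for $\tilde v$, for a fixed large $\rho$ there is $\alpha'>0$ with

$$\langle\nu,wv\rangle\ge\tfrac\alpha2\|\tilde v\|_\infty^2\ge\alpha'\|v\|_\infty^2.\tag{3.6}$$

This proves the first hypothesis.

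For the second, take a cutoff $\chi$ supported in $J'$ and equal to $1$ on $J$. Put $v_0=(1-\chi)(T+\omega)^{-1}\delta_y$. For $c\ge0$ on $J$, we have $(T+\omega+c)v_0=\delta_y-r$, where $r$ is supported in $J'$ and $\|r\|$ is bounded independently of $y$ and $c$. By (3.6), $e=(T+\omega+c)^{-1}r$ satisfies $\alpha'\|e\|_\infty\le\|r\|$. Thus the Green's function $v_0+e$ is uniformly bounded.

Lemma 3.1 and (2.4) now give uniqueness. For existence, use the penalization in Lemma 3.2 with $\phi$ supported in $J$. Every $Tv$ occurring there is supported in $J$, so Lemma 3.1 bounds $\|v\|_\infty$. The cutoff test bounds $\|\mu_j\|$, and compactness of $T^{-1}$ allows the same passage to the limit. ∎

**Remark 3.3.** For the operator of Example 2.1, integration by parts gives

$$\langle Tv,(1-x)v\rangle=\tfrac32\int(v')^2.$$

So a suitable choice of $g$ there is multiplication by $1-x$. The identity gives uniqueness. Since $\int v^2\le\int(v')^2$, it also shows that Theorem 3.4 applies to $S=T-1$.

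The linear problem is then solvable for every $\psi\in C^1[0,1]$ with $\psi(0)<0$ and $\psi'(1)<0$. Indeed, let $u$ be the solution with the obstacle imposed only on $[\delta,1-\delta]$, and let $u_0=T^{-1}f$. The function $(u-u_0)'$ is concave and vanishes at both ends, so $u'\ge u_0'$ and $u\ge u_0$. For small $\delta$, this gives $u>\psi$ on $[0,\delta]$ and $u'>\psi'$ on $[1-\delta,1]$. Hence $u\ge\psi$ everywhere.

## 4. Iterative Algorithms

From now on, $T$ is well posed under (2.2), $A$ is pointwise monotone and $\psi$ is admissible. We fix $w,\beta,p_1,\dots,p_N$ as in (2.6). They depend only on $T$ and the boundary conditions.

For $y\in\mathbb R^N$, let $u_y$ solve (2.3) with $A(u)$ replaced by

$$A(u)+\beta\sum_{i=1}^N(u(p_i)-y_i)\,\delta_{p_i}.$$

The solution exists by Lemma 3.2. By (2.6), this proximal subproblem is strongly monotone with respect to $g(u)=wu$. We correct $y$ by a positive diagonal matrix with separated scales, an idea due to Fisher and Fuller [7] for linear systems.

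**ALGORITHM 4.1.** Given $y^0\in\mathbb R^N$ and $0<\tau<1$, compute

$$u_r=u_{y^r},\qquad y_i^{r+1}=y_i^r-\tau^i\big(y_i^r-u_r(p_i)\big),\qquad i=1,\dots,N,\quad r=0,1,2,\dots$$

For a finite set $X\subset(0,1)$, let $\psi_X$ equal $\psi$ on $X$ and $-\infty$ elsewhere.

**ALGORITHM 4.2.** Apply Algorithm 4.1 with the obstacle $\psi_X$.

**Remark 4.1.** When $A=0$, each step of Algorithm 4.2 is a finite linear complementarity problem. By (2.6), its matrix becomes positive definite after the rows are multiplied by the values of $w$, so the classical projection iteration applies to it. Globally convergent projection methods for a single P-matrix problem are known, see Alcantara and Lee [1]. The point here is that the rate of the outer iteration does not depend on $X$. The value of $\tau$ given by the proof is very small, and we make no claim about practical speed.

## 5. Convergence Analysis

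We write $|\cdot|$ for the maximum norm in $\mathbb R^N$. We need a nonlinear form of the Fisher–Fuller argument.

**Lemma 5.1.** *Suppose that $F:\mathbb R^N\to\mathbb R^N$ satisfies*

$$|F(y)-F(y')|\le\Lambda|y-y'|,\qquad \max_i\,(y_i-y_i')(F_i(y)-F_i(y'))\ge\gamma|y-y'|^2,$$

*with $0<\gamma\le1\le\Lambda$. Then $F$ has one zero $y^*$. There are $\tau_0,C>0$, depending only on $N,\gamma,\Lambda$, such that for $0<\tau\le\tau_0$ the iteration $y_i^{r+1}=y_i^r-\tau^iF_i(y^r)$ satisfies*

$$|y^r-y^*|\le C(1-\gamma\tau^N/2)^r|y^0-y^*|.$$

**Proof.** For $0\le i\le N$, put $\Theta_i(y)=(F_1(y),\dots,F_i(y),y_{i+1},\dots,y_N)$. At an index $j$ attaining the maximum in the hypothesis, both $|y_j-y_j'|$ and $|F_j(y)-F_j(y')|$ are at least $(\gamma/\Lambda)|y-y'|$. Hence $|\Theta_i(y)-\Theta_i(y')|\ge(\gamma/\Lambda)|y-y'|$. The range of $\Theta_i$ is closed, and it is open by invariance of domain. So $\Theta_i$ is bijective with a Lipschitz inverse.

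Define

$$z^i(y)=\Theta_i^{-1}(0,\dots,0,y_{i+1},\dots,y_N),\qquad d_i(y)=y_i-z^i_i(y).$$

Then $z^0=y$, $z^N=y^*$ and $|z^{i-1}-z^i|\le(\Lambda/\gamma)|d_i|$. For the pair $z^{i-1},z^i$, all products in the hypothesis vanish except the $i$-th. Hence $F_i(z^{i-1})=b_id_i$ with $\gamma\le b_i\le\Lambda^2/\gamma$, and

$$|F_i(y)-b_id_i|\le C\sum_{j<i}|d_j|.$$

Let $y^+$ be the next iterate. The Lipschitz map $z^i$ depends only on the coordinates after the $i$-th, and these move by at most $C\tau^{i+1}\sum_j|d_j|$. For $\tau\le\gamma/\Lambda^2$, we obtain

$$|d_i(y^+)|\le(1-\gamma\tau^i)|d_i|+C\tau^i\sum_{j<i}|d_j|+C\tau^{i+1}\sum_j|d_j|.$$

Take $B=1+4CN/\gamma$, require also $\tau\le\gamma/(4CNB^N)$, and put $V(y)=\max_iB^{-i}|d_i(y)|$. The last inequality gives $V(y^+)\le(1-\gamma\tau^N/2)V(y)$. Finally, $V(y)$ is comparable to $|y-y^*|$, because the $d_i$ are Lipschitz and vanish at $y^*$, while $|y-y^*|\le(\Lambda/\gamma)\sum|d_i|$. ∎

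**Theorem 5.1.** *Let $T$ be well posed under (2.2). There are $\tau,\theta\in(0,1)$ and $C$, independent of $A$, $f$ and the admissible obstacle, such that Algorithm 4.1 satisfies*

$$\|u_r-u\|_m\le C\theta^r\max_i|y_i^0-u(p_i)|,$$

*where $u$ is the solution of (2.3).*

**Proof.** Put $F_i(y)=y_i-u_y(p_i)$. By uniqueness, $y^*=(u(p_i))_i$ satisfies $u_{y^*}=u$ and $F(y^*)=0$. Applying (3.4) to the mapping $A(u)+\beta\sum u(p_i)\delta_{p_i}$ gives

$$\|u_y-u_{y'}\|_m\le C_0\beta N|y-y'|.\tag{5.1}$$

So $F$ is Lipschitz with $\Lambda=1+C_0\beta N$.

Write $v=u_y-u_{y'}$, $a=y-y'$, $b=F(y)-F(y')$ and $Q=\max_ia_ib_i$. Then $v(p_i)=a_i-b_i$, so $v(p_i)b_i\le Q$. The function $u_y$ solves the original problem with right-hand side $f+\beta\sum F_i(y)\delta_{p_i}$. Hence (2.4) and (3.3) give $\|v\|_\infty^2\le C_0\beta NQ^+$. Also

$$a_i^2=a_ib_i+a_iv(p_i)\le Q+\tfrac12a_i^2+\tfrac12\|v\|_\infty^2.$$

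Thus $|a|^2\le(2+C_0\beta N)Q^+$. Lemma 5.1 and (5.1) give the result. ∎

Our last theorem concerns the discretization. A matrix $M$ belongs to the class $P_*(\kappa)$ if, for all $z$,

$$z^\top Mz+4\kappa\sum_i\big(z_i(Mz)_i\big)^+\ge0.$$

The least such $\kappa$, called the handicap, enters linearly in the iteration bound for the interior point method of Kojima, Megiddo, Noma and Yoshise [12]. For general P-matrices it can be exponentially large in the input size, even after diagonal scaling, see E.-Nagy and Végh [6].

**Theorem 5.2.** *Let $T$ be well posed under (2.2), with Green's function $G$.*

1. *There is $\kappa$ such that $\operatorname{diag}(w|_X)\,G[X]\in P_*(\kappa)$ for every finite $X\subset(0,1)$.*
2. *Let $n\ge3$, let $\psi\in C^2[0,1]$ be admissible, and let $h$ be the largest gap in $X\cup\{0,1\}$. With $\tau,\theta$ as in Theorem 5.1, Algorithm 4.2 satisfies $\|u_r-u\|_m\le C(h+\theta^r)$, where $C$ may depend on $T,A,f,\psi,y^0$, but not on $X$ or $r$.*

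**Proof.** Let $v=\sum z_iG(\cdot,x_i)$ and $t_i=w(x_i)z_iv(x_i)$. By (2.5) and (3.3),

$$\sum_it_i\ge-\omega_0\|v\|_\infty^2\ge-\frac{\omega_0C_0}{\min w}\sum_it_i^+,$$

which proves the first assertion.

Let $u_X$ be the solution with obstacle $\psi_X$. By Lemma 3.2, $u_X$ is bounded in $W^{2,\infty}$ independently of $X$. Since $u_X\ge\psi$ on $X\cup\{0,1\}$, linear interpolation gives $\psi-u_X\le Ch^2$ on $[0,1]$. As $u\ge\psi_X$, inequalities (2.4) and (3.3) yield

$$\|u-u_X\|_m^2\le C_0\int(\psi-u_X)^+\,d\mu\le Ch^2.$$

The second assertion follows from Theorem 5.1, applied with the obstacle $\psi_X$. ∎
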